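\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Best Responses in an Impulse--Regime Switching Game:\\ a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the verification theorems of A\"id, Campi, Li and Ludkovski for a game in which a producer moves a commodity price by impulses and a consumer switches its drift. The theorems assert that suitably ordered solutions of the smooth--pasting equations give best responses. We show by explicit examples that this is false as stated. We then prove the theorems under the variational inequalities that the original proof takes for granted, and show that these inequalities are necessary for optimality from all initial states. One pathwise identity yields optimality, admissibility and necessity for both players. For the producer, the missing condition reduces to the requirement that no single impulse be profitable. For his preemptive response, the equivalence is proved among the strategies that keep the consumer from switching.
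\end{abstract}
\tableofcontents

\section{Introduction}

From the work of Bensoussan and Lions (1984) \cite{BL} and Harrison, Sellke and Taylor (1983) \cite{HST} onwards, explicit solutions of impulse control problems have been found in two stages. Smooth pasting produces a candidate, and a verification argument shows that no strategy does better. A\"id et al.\ (2020) \cite{ABCCV} extended this method to non-zero-sum impulse games. A\"id, Campi, Li and Ludkovski (2020) \cite{ACLL} then applied it to vertical competition in a commodity market, where the upstream firm adjusts capacity and the downstream firm may turn to a substitute. Their main mathematical result consists of the best--response theorems \cite[Propositions 2--4]{ACLL}, on which their equilibria rest. We refer throughout to the arXiv version of June 2020, and have not compared it with the journal version.

The only proof known to us is the original one. It smooths the candidate by an approximation procedure from \cite{ABCCV}, localizes the stochastic integral, takes expectations between consecutive switches, and sums. It then treats admissibility by splitting the intervention times into independent exit times. All of this is done once for each player.

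In this paper we replace these arguments by a single pathwise identity, common to both players. Applied to the candidate, it gives optimality without smoothing or localization. Applied to a bump function, it counts the interventions and gives admissibility.

The statements must be corrected first. The original proof begins by asserting that the candidates satisfy the variational inequalities by construction. They need not, and \emph{each of the three propositions is false as printed}, even for initial states at which both players wait. We therefore cannot prove the literal statements. We prove instead that their conclusions hold if and only if the inequalities do, so that our hypothesis excludes no case in which the conclusion is true. There is one restriction. For the preemptive response, the equivalence concerns strategies under which the consumer never switches, as does the original proof. Against other strategies we obtain only a sufficient condition.

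Our tools are classical. Verification with piecewise smooth functions of bounded slope is the method of \cite{HST}, and counting events with a test function is a standard Lyapunov argument. The necessity of the inequalities is an elementary instance of the superharmonic characterization of value functions, for which see Christensen (2014) \cite{C}. We prove it directly, by the touching argument used for viscosity supersolutions, as in Pham (2007) \cite{P}. That smooth pasting can select a non-optimal threshold is known in optimal stopping; see Arkin and Slastnikov (2013) \cite{AS}. What we add is the unified proof, the explicit conditions for this game, and the counterexamples.

Section~\ref{sec:model} recalls the game, and Section~\ref{sec:br} states the results. Section~\ref{sec:ex} gives examples of failure and of success, and Section~\ref{sec:concl} concludes. The proofs are collected in Section~\ref{sec:proofs} and do not depend on the examples.

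\section{The model}\label{sec:model}

\subsection{Description}

The state is $S_t=(i_t,X_t)$, where $i_t\in\{+,-\}$ is the demand regime (expansion or contraction) and $X_t$ is the price. Between interventions,
\[
dX_t=\mu_{i_t}\,dt+\sigma\,dW_t,\qquad \mu_-<0<\mu_+,\quad \sigma>0,
\]
where $W$ is a Brownian motion in a filtration satisfying the usual conditions. The producer may move $(i,x)$ to any $(i,z)$ at cost $K(x-z)=\kappa_0+\kappa_1|x-z|$. The consumer may move $(i,x)$ to $(-i,x)$ at cost $h_i$. The constants $\kappa_0,\kappa_1,h_\pm$ are nonnegative. If both players want to act, the producer goes first.

\paragraph{Objective functions and admissible strategies:}
The profit rates $\pi_p,\pi_c$ are strictly concave quadratics, and $\bar X_c$ is the maximizer of $\pi_c$. With discount rate $\beta>0$, a player with profit rate $\pi$ who acts at times $\tau_k$ receives
\[
J=\E\Big[\int_0^\infty e^{-\beta t}\pi(X_t)\,dt-\sum_k e^{-\beta\tau_k}\,(\text{cost of the $k$-th action})\Big]\in[-\infty,\infty).
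\]
As in \cite{ACLL}, a strategy is \emph{admissible} if the $\tau_k$ are stopping times, strictly increasing while finite and tending to infinity, and the following holds. For the consumer, $\sum_k e^{-\beta\tau_k}\in L^2$. For the producer, the impulses $\xi_k$ are $\mathcal F_{\tau_k}$-measurable and $\sum_k e^{-\beta\tau_k}\xi_k\in L^2$.

\paragraph{Threshold rules:}
Under the rule $(y_\ell,y_h)$, with $y_\ell<y_h$, the consumer leaves expansion when $X\ge y_h$ and leaves contraction when $X\le y_\ell$. Under a producer's rule, he waits in regime $i$ while $X\in(x^i_\ell,x^i_h)$. He sends lower prices to $x^{i*}_\ell$ and higher prices to $x^{i*}_h$, both inside that interval. His thresholds may be infinite.

\subsection{Equilibrium and best responses}

A feedback Nash equilibrium is a pair of rules, each of which is a best response to the other. We therefore fix the rule of one player, the \emph{opponent}, and write $\pi$ for the profit rate of the \emph{responding} player.

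Let $O$ be the open set of states at which the opponent waits, and $O^i$ its interval in regime $i$. Put $\rho(s)=s$ for $s\in O$. For $s\notin O$, let $\rho(s)\in O$ be the state to which the opponent moves. The play consists of diffusion in $O$, interrupted by \emph{steps} of two kinds:
\begin{itemize}
\item The responding player moves $s$ to $s'$ and the opponent reacts, so that the step ends at $\rho(s')$. Here $s\in O$, or $s\in\overline O$ for the producer, who has priority.
\item The opponent moves $s\in\partial O$ to $\rho(s)$, at no cost to the responding player.
\end{itemize}
Under an admissible strategy the steps do not accumulate. Indeed, between two consecutive steps of the second kind the price must diffuse over a fixed positive distance, and Brownian paths are locally uniformly continuous. We take the initial state in $O$; other states are discussed in Remark~\ref{rem:start}.

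\section{Best--response functions}\label{sec:br}

A function $u=(u^+,u^-)$ on $\overline O$ is \emph{regular} if each $u^i$ is Lipschitz and, off a finite set, $C^2$ with bounded second derivative. We set
\[
L^if=\tfrac12\sigma^2f_{xx}+\mu_if_x-\beta f,\qquad Lu(i,x)=L^iu^i(x).
\]
The \emph{gain} of a step from $s$ to $s'$ with cost $c$ is $u(s')-c-u(s)$.

\begin{definition}
A regular function $u$ is a \emph{supersolution} if
\begin{itemize}
\item[(V1)] in $O$, we have $Lu+\pi\le0$ wherever $u$ is $C^2$, and $u^i_x(z+)\le u^i_x(z-)$ at the remaining points;
\item[(V2)] no step has positive gain.
\end{itemize}
\end{definition}
These are the variational inequalities of \cite{ACLL}, with the conditions at kinks and at the opponent's thresholds made explicit.

Now give the responding player a threshold rule as well. Let $C\subset O$ be the set of states at which both players wait. The \emph{prescribed steps} are those that the two rules call for in $(O\setminus C)\cup\partial C$.

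\begin{definition}
Suppose that $C$ is bounded and that every prescribed step ends in $C$. A regular function $u$ is a \emph{candidate} for the rule if it is $C^2$ in $C$, solves $Lu+\pi=0$ there, and gives zero gain to every prescribed step.
\end{definition}

\begin{prop}\label{prop:main}
Let $u$ be a candidate for a threshold rule of either player.
\begin{itemize}
\item[(a)] From every $s\in O$, the rule is admissible and has payoff $u(s)$.
\item[(b)] If $\bar u$ is any supersolution, every admissible strategy started at $s\in O$ has payoff at most $\bar u(s)$.
\item[(c)] The rule is a best response from every state in $O$ if and only if $u$ is a supersolution.
\end{itemize}
\end{prop}

We apply this to the functions constructed in \cite{ACLL}. Except in the preemptive case, the thresholds are ordered by
\begin{equation}\label{order}
x^\pm_\ell<y_\ell<y_h<x^\pm_h,\qquad x^{+*}_\ell\in(x^+_\ell,y_h),\qquad x^{-*}_h\in(y_\ell,x^-_h).
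\end{equation}
Thus $C$ consists of $(x^+_\ell,y_h)$ in expansion and $(y_\ell,x^-_h)$ in contraction.

\subsection{Consumer Best--Response}

Fix the producer's rule. The consumer's smooth--pasting system asks for thresholds $y_\ell,y_h$ and solutions $F^\pm$ of $L^\pm F^\pm+\pi_c=0$ on $\R$ such that
\begin{equation}\label{sysC}
\begin{aligned}
F^+(x^+_\ell)&=F^+(x^{+*}_\ell),&\quad F^-(y_\ell)&=F^+(y_\ell)-h_-,&\quad F^-_x(y_\ell)&=F^+_x(y_\ell),\\
F^-(x^-_h)&=F^-(x^{-*}_h),& F^+(y_h)&=F^-(y_h)-h_+,& F^+_x(y_h)&=F^-_x(y_h).
\end{aligned}
\end{equation}
Her proposed payoff is
\[
w^+(x)=\begin{cases}F^+(x^{+*}_\ell),&x\le x^+_\ell,\\ F^+(x),&x^+_\ell<x<y_h,\\ w^-(x)-h_+,&x\ge y_h,\end{cases}
\qquad
w^-(x)=\begin{cases}w^+(x)-h_-,&x\le y_\ell,\\ F^-(x),&y_\ell<x<x^-_h,\\ F^-(x^{-*}_h),&x\ge x^-_h.\end{cases}
\]

\begin{prop}\label{prop:cons}
Assume \eqref{order} and \eqref{sysC}. The rule $(y_\ell,y_h)$ is admissible and has payoff $w$ on $O$.
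\begin{itemize}
\item[(a)] It is a best response from every state in $O$ if and only if $w$ is a supersolution. When $h_\pm>0$, condition {\rm(V1)} holds if and only if $x^+_\ell\le x^-_\ell$, $x^+_h\le x^-_h$ and
\[
(\mu_+-\mu_-)F^+_x\ge\beta h_-\ \text{ on }(x^-_\ell,y_\ell),\qquad
(\mu_+-\mu_-)F^-_x\le-\beta h_+\ \text{ on }(y_h,x^+_h).
\]
\item[(b)] Let $x^-_\ell=-\infty$ and $x^+_h=+\infty$. Suppose that $F^+$ has a local minimum at some $m_h\ge\max\{y_h,\bar X_c\}$, and $F^-$ at some $m_\ell\le\min\{y_\ell,\bar X_c\}$. Define $\bar w^+=F^+$ on $[x^+_\ell,m_h]$ and $\bar w^-=F^-$ on $[m_\ell,x^-_h]$, extended continuously by constants. If
\begin{equation}\label{band}
-h_+\le\bar w^+-\bar w^-\le h_-\quad\text{on }\R,
\end{equation}
then the rule is a best response from every state in $C$.
\end{itemize}
\end{prop}

Part (a) is the corrected form of \cite[Proposition 2]{ACLL}. The generic equilibria of \cite{ACLL} have $x^-_\ell=-\infty$ and $x^+_h=+\infty$. In that case, with $h_\pm>0$, part (a) shows that the rule is never optimal from all states. This is why we add the sufficient condition (b), which concerns the states visited when both rules are followed.

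\subsection{Producer Best--Response}

\subsubsection{Non-preemptive Response}

Fix $(y_\ell,y_h)$ and take $x^-_\ell=-\infty$, $x^+_h=+\infty$. The producer's system asks for thresholds, targets and solutions $G^\pm$ of $L^\pm G^\pm+\pi_p=0$ on $\R$ such that
\begin{align}
G^+(x^+_\ell)&=G^+(x^{+*}_\ell)-K(x^+_\ell-x^{+*}_\ell),& G^+_x(x^+_\ell)&=G^+_x(x^{+*}_\ell)=\kappa_1,\label{sysP1}\\
G^-(x^-_h)&=G^-(x^{-*}_h)-K(x^-_h-x^{-*}_h),& G^-_x(x^-_h)&=G^-_x(x^{-*}_h)=-\kappa_1,\label{sysP2}\\
G^+(y_\ell)&=G^-(y_\ell),& G^+(y_h)&=G^-(y_h).\label{sysP3}
\end{align}
His proposed payoff is
\begin{align*}
v^+(x)&=\begin{cases}G^+(x^{+*}_\ell)-K(x-x^{+*}_\ell),&x\le x^+_\ell,\\ G^+(x),&x^+_\ell<x\le y_h,\\ v^-(x),&x>y_h,\end{cases}\\
v^-(x)&=\begin{cases}v^+(x),&x<y_\ell,\\ G^-(x),&y_\ell\le x<x^-_h,\\ G^-(x^{-*}_h)-K(x-x^{-*}_h),&x\ge x^-_h.\end{cases}
\end{align*}

\begin{prop}\label{prop:prod}
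Assume \eqref{order} and \eqref{sysP1}--\eqref{sysP3}. The producer's rule is admissible and has payoff $v$ on $O$. It is a best response from every state in $O$ if and only if no single impulse is profitable, that is,
\begin{equation}\label{one}
v^i(z)-K(x-z)\le v^i(x)\qquad\text{for } i=\pm,\ x\in\overline{O^i},\ z\in\R.
\end{equation}
\end{prop}

This is the corrected form of \cite[Proposition 3]{ACLL}. Condition \eqref{one} replaces the second--order conditions assumed there at the targets.

\subsubsection{Preemptive Response}

Here the market starts in expansion, and the producer sets $x^+_h=y_h$ so as to act ahead of the consumer. Let $G^+$ solve $L^+G^++\pi_p=0$, equations \eqref{sysP1}, and
\begin{equation}\label{sysPre}
G^+(y_h)=G^+(x^{+*}_h)-K(y_h-x^{+*}_h),\qquad G^+_x(x^{+*}_h)=-\kappa_1.
\end{equation}
Define $v^+$ on $(-\infty,y_h]$ as before. The corrected form of \cite[Proposition 4]{ACLL} is as follows.

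\begin{prop}\label{prop:pre}
Assume \eqref{sysP1} and \eqref{sysPre}, with both targets in $(x^+_\ell,y_h)$. The preemptive rule is admissible and has payoff $v^+$. Among the strategies under which the consumer never switches, it is optimal from every $x<y_h$ if and only if
\[
v^+(z)-K(x-z)\le v^+(x)\qquad\text{for all }x,z\le y_h.
\]
It is optimal from these states among all admissible strategies if $(v^+,\bar v^-)$ is a supersolution for some function $\bar v^-$.
\end{prop}

\begin{remark}
Some inequalities in \eqref{order} are only implicit in \cite{ACLL}, where the equations evaluate the middle branch of the payoff at the points concerned. Also, the terms in $\kappa_1$ in the derivative conditions printed there do not match the proposed payoff. We have written the conditions that do. The two versions coincide when $\kappa_1=0$, which is the case in our examples.
\end{remark}

\begin{remark}\label{rem:start}
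From a state $s\notin O$, the opponent acts at time zero and the play starts at $\rho(s)\in O$. If the producer may use his priority to act even earlier, the only additional requirement is his single--impulse inequality at $s$.
\end{remark}

\section{Illustrations}\label{sec:ex}

We take $\sigma^2=\beta=2$, $\mu_\pm=\pm1$, $\kappa_1=0$ and $\pi(x)=3-2x^2$. Prices are measured from the preferred level, so negative values are harmless. The solutions of $L^+f+\pi=0$ are
\[
f(x)=-x^2-x+\alpha_1e^x+\alpha_2e^{-2x},
\]
and $x\mapsto f(-x)$ then solves the equation in contraction. Our non-preemptive rules are symmetric: $y_\ell=-y_h$, $x^\mp_h=-x^\pm_\ell$ and $x^{-*}_h=-x^{+*}_\ell$.

\subsection{Consumer: a counterexample}

Let $F(x)=-x^2-x+e^x/\cosh1$ and $F^\pm(x)=F(\pm x)$. Take $y_h=1$ and $h_\pm=h:=2-2\tanh1\in(0,0.48)$. Since $F(-2)<0<F(-1)$ and $F(1)<0$, we may choose zeros $x^+_\ell\in(-2,-1)$ and $x^{+*}_\ell\in(-1,1)$ of $F$. Take any $x^+_h\in(2,\infty]$. Then \eqref{order} and \eqref{sysC} hold.

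Start in expansion at $x\in(x^+_\ell,1)$. Let the consumer wait until the first time $T$ that the price reaches $2$, and follow her rule afterwards. Before $T$, the producer's impulses leave $F(X)$ unchanged. By It\^o's formula and Proposition~\ref{prop:main}(a), her payoff is
\[
F(x)+\E[e^{-2T}]\,\big(w^+(2)-F(2)\big).
\]
Now $w^+(2)=-h$ and $F(2)<-1.2$, so this exceeds $F(x)=w^+(x)$. Hence \cite[Proposition 2]{ACLL} fails. By switching late, the consumer provokes an impulse at the producer's expense.

\subsection{Producer: counterexamples and a best response}

For $\lambda\in\{15,16\}$, let
\[
U(x)=-x^2-x+\lambda e^{x-5}+\tfrac12(9+\lambda e^{-10})e^{-2x-10}.
\]
Its values, rounded to two decimals, are:
\begin{center}
\begin{tabular}{c|rrrrrr}
\hline\hline
$x$&$-5$&$-4.7$&$-4.5$&$4.5$&$4.7$&$5$\\ \hline
$\lambda=15$&$-15.50$&$-14.92$&$-14.09$&$-15.65$&$-15.68$&$-15.00$\\
$\lambda=16$&$-15.50$&$-14.92$&$-14.09$&$-15.05$&$-14.94$&$-14.00$\\
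\hline\hline
\end{tabular}
\end{center}
Since $U''''>0$, the derivative $U'$ has at most three zeros, counted with multiplicity. We have $U'(-5)=0$, $U'(-1)>0>U'(0)$ and $U'(4.5)<0<U'(4.7)$. So the critical points of $U$ are a local minimum at $-5$, a local maximum $p\in(-1,0)$ with $U''(p)<0$ and $U(p)>0$, and a local minimum $m\in(4.5,4.7)$.

Put $G^\pm(x)=U(\pm x)$, $x^+_\ell=-5$, $x^{+*}_\ell=p$ and $\kappa_0=U(p)-U(-5)$.

\paragraph{The case $\lambda=15$:}
By the table, some $y_h\in(4.7,5)$ has $U(y_h)=U(-y_h)$. Then \eqref{order}, \eqref{sysP1}--\eqref{sysP3} and the second--order conditions all hold. Yet at the state $(+,4.7)\in C$, an impulse to $p$ yields
\[
U(p)-\kappa_0=U(-5)>U(4.7)=v^+(4.7).
\]
Hence \cite[Proposition 3]{ACLL} fails. If instead we choose $y_h\in(4.7,5)$ with $U(y_h)=U(-5)$ and set $x^{+*}_h=p$, then \eqref{sysPre} holds. The same impulse now refutes \cite[Proposition 4]{ACLL}.

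\paragraph{The case $\lambda=16$:}
Choose $y_h\in(4.5,5)$ with $U(y_h)=U(-y_h)$. The function $U$ is convex on $[4.5,4.7]$ and $U'(4.5)>-0.3$, so $U(m)>-15.2$. Thus $U(-5)\le U\le U(p)$ on $[-5,5]$. All values of $v$ therefore lie in an interval of length $\kappa_0$. So \eqref{one} holds, and the rule is a best response.

\subsection{Consumer: a best response from states in $C$}

Keep $\lambda=16$ and put $F^\pm(x)=U(\pm x)$, $x^+_h=\infty$ and $x^{+*}_\ell=-4.5$. Choose $x^+_\ell<-5$ with $U(x^+_\ell)=U(-4.5)$, and let $m_h=-m_\ell=m$. The function $D=\bar w^+-\bar w^-$ is odd. For $x\ge4.5$ both of its terms lie in $[-15.6,-14]$, so $|D(x)|<2$. On $[0,4.5]$ we have $D(x)\le16e^{x-5}-2x$. This convex bound is below $1$ at both endpoints and below $-3$ at $x=3$.

Hence $h:=\max|D|$ is attained at some $y_h\in(0,4.5)$, with $D(y_h)=-h$ and $D'(y_h)=0$. For $h_\pm=h$, conditions \eqref{order}, \eqref{sysC} and \eqref{band} hold, and Proposition~\ref{prop:cons}(b) applies.

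\section{Conclusion}\label{sec:concl}

An ordered solution of the smooth--pasting equations always gives the payoff of an admissible threshold rule. Whether that rule is a best response depends on inequalities which the equations do not imply. A fixed point of the two systems must therefore be tested before it is accepted as a Nash equilibrium. For initial states in $C$, Propositions~\ref{prop:cons}(b) and~\ref{prop:prod} together provide a sufficient test. We make no claim about the particular equilibria computed numerically in \cite{ACLL}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:main}}

We use the It\^o--Tanaka formula \cite[Theorem VI.1.5 and Corollary VI.1.6]{RY} in the following form. Let $f$ be Lipschitz and, off a finite set, $C^2$ with bounded second derivative. If $Y$ is a Brownian motion with constant drift and volatility $\sigma$, then
\[
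df(Y_t)=f'(Y_t)\,dY_t+\tfrac12\sigma^2f''(Y_t)\,dt+\tfrac12\sum_z\big(f'(z+)-f'(z-)\big)\,d\ell^z_t.
\]
The local time $\ell^z$ is continuous and nondecreasing, and grows only when $Y_t=z$.

\begin{proof}
Let $u$ be any regular function. Consider a play from $s\in O$ whose steps have times $T_1\le T_2\le\dots\to\infty$, costs $c_n$ and gains $g_n$. Applying the formula between steps and adding the jumps of $u(S)$ gives
\begin{equation}\label{id}
\int_0^te^{-\beta r}\pi(X_r)\,dr-\sum_{T_n\le t}e^{-\beta T_n}c_n+e^{-\beta t}u(S_t)
=u(s)+M_t+A_t+\sum_{T_n\le t}e^{-\beta T_n}g_n,
\end{equation}
where $M_t=\sigma\int_0^te^{-\beta r}u_x(S_r)\,dW_r$ and
\[
A_t=\int_0^te^{-\beta r}\Big[(Lu+\pi)(S_r)\,dr+\tfrac12\sum_{(i,z)\in O}\big(u^i_x(z+)-u^i_x(z-)\big)\,d\ell^{i,z}_r\Big].
\]
Here $\ell^{i,z}$ is the local time at $z$ accumulated in regime $i$. Since $u_x$ is bounded, $M$ is a martingale bounded in $L^2$.

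\medskip\noindent\emph{-- Step 1: optimality.}
Consider an admissible strategy. We may assume $J>-\infty$, so that $\E\int_0^\infty e^{-\beta t}|\pi(X_t)|\,dt$ and the expected costs are finite. Write \eqref{id} for a supersolution $\bar u$. The last two terms are nonpositive, so the left side has expectation at most $\bar u(s)$.

Since $\bar u$ is Lipschitz and $\pi$ is quadratic, $|\bar u|\le\mathrm{const}\cdot(1+|\pi|)$. Hence $e^{-\beta t}\E|\bar u(S_t)|$ is integrable in $t$, and tends to zero along some sequence $t\to\infty$. Passing to the limit along it gives $J\le\bar u(s)$, which is (b).

\medskip\noindent\emph{-- Step 2: admissibility and payoff.}
Under the rule, every step ends in $C$, so the times $T_n$ increase strictly. Every step after the first starts in the finite set $\partial C$, and hence ends in a fixed finite set $R\subset C$. As $R$ is at positive distance from $\partial C$, we have $T_n\to\infty$.

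Choose a smooth function with compact support in $C$ that equals $1$ on $R$. Write \eqref{id} for this function, with $\pi$ and the costs replaced by zero. Then $g_n=1$ for $n\ge2$ and $A$ is bounded, so
\[
\sum_{T_n\le t}e^{-\beta T_n}\le\mathrm{const}+|M_t|.
\]
By monotone convergence, $\sum_ne^{-\beta T_n}\in L^2$. The impulses are bounded, so the rule is admissible.

Now write \eqref{id} for the candidate $u$. Between steps the state is in $C$, so $A=0$. All gains vanish, and $X$ is bounded. Taking expectations and letting $t\to\infty$ gives $J=u(s)$. This proves (a) and, with (b), the ``if'' part of (c).

\medskip\noindent\emph{-- Step 3: necessity.}
Suppose that the rule is a best response from every state in $O$. Each deviation below takes up the rule at an exit time $T$. By the argument of Step 2, it is admissible and earns $\E[e^{-\beta T}u(S_T)]$ from then on.

Suppose that (V1) fails at $(i,z)$. Then on some compact interval $I\subset O^i$ around $z$ there is a $C^2$ function $\phi$ with
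\[
\phi\le u^i,\qquad\phi(z)=u^i(z),\qquad L^i\phi+\pi>0.
\]
At a smooth point take $\phi=u^i$. At a convex kink take a parabola with large second derivative, whose slope at $z$ lies strictly between $u^i_x(z-)$ and $u^i_x(z+)$. Starting at $z$ and waiting until the exit time $T$ from $I$ yields at least
\[
\E\Big[\int_0^Te^{-\beta t}\pi(X_t)\,dt+e^{-\beta T}\phi(X_T)\Big]
=\phi(z)+\E\int_0^Te^{-\beta t}(L^i\phi+\pi)(X_t)\,dt>u^i(z),
\]
a contradiction.

For (V2), consider first a step of the responding player from $s\in O$ to $s'$, with cost $c$. Let the player take it, wait until the price leaves a small interval around its new value, and then follow the rule. As the interval shrinks, the payoff tends to $u(s')-c$. So $u(s')-c\le u(s)$. For impulses from $\partial O$, the same inequality follows by continuity in $s$.

Finally, consider the opponent's step from $s=(i,z)\in\partial O$. Fix a bounded open interval $I\subset O^i$ with one endpoint $z$ and the other in $O^i$. Start at $x\in I$, wait until the price leaves $I$, let the opponent act if it leaves at $z$, and then follow the rule. As $x\to z$, the exit time tends to zero in probability, and the probability of exit at $z$ tends to one. So the payoff, which is at most $u^i(x)$, tends to $u(\rho(s))$. Hence $u(\rho(s))\le u(s)$.
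\end{proof}

\subsection{Proof of Proposition~\ref{prop:cons}}

\begin{proof}
By \eqref{order}, every prescribed step ends in $C$. By \eqref{sysC} and the definition of $w$, the function $w$ is regular and these steps have zero gain. So $w$ is a candidate, and Proposition~\ref{prop:main} gives admissibility, the payoff and the first equivalence in (a).

We examine (V1) in contraction, the other regime being symmetric. The function $w^-$ solves the differential equation on $(y_\ell,x^-_h)$ and is $C^1$ at $y_\ell$. On $(x^+_\ell,y_\ell)$ it equals $F^+-h_-$, so that
\[
L^-w^-+\pi_c=\beta h_--(\mu_+-\mu_-)F^+_x.
\]
If $x^+_\ell\le x^-_\ell$, condition (V1) is therefore the stated inequality. If $x^-_\ell<x^+_\ell$ and $h_->0$, it forces $F^+_x(x^+_\ell)>0$. But $w^-$ is constant to the left of $x^+_\ell$, so it then has a convex kink in $O^-$, and (V1) fails.

For (b), note that $\bar w=w$ on $C$. By Proposition~\ref{prop:main}(b), it suffices to show that $\bar w$ is a supersolution. We have $\bar w\circ\rho=\bar w$ by \eqref{sysC}, so \eqref{band} gives (V2). The function $\bar w^+$ is $C^1$ on $O^+$ and solves the differential equation below $m_h$. For $x>m_h\ge\bar X_c$,
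\[
L^+\bar w^+(x)+\pi_c(x)\le\pi_c(m_h)-\beta F^+(m_h)=-\tfrac12\sigma^2F^+_{xx}(m_h)\le0.
\]
The same argument applies to $\bar w^-$, and (V1) follows.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:prod} and~\ref{prop:pre}}

\begin{proof}[Proof of Proposition~\ref{prop:prod}]
By \eqref{order} and \eqref{sysP1}--\eqref{sysP3}, the function $v$ is a candidate and is $C^1$ in $O$. Since $v\circ\rho=v$, condition (V2) is exactly \eqref{one}. By Proposition~\ref{prop:main}, it remains to show that \eqref{one} implies (V1). We treat expansion; contraction follows by reflection.

Write $a=x^+_\ell$, $a^*=x^{+*}_\ell$ and $q(x)=G^+(a)+\kappa_1(x-a)$, so that $v^+=q$ on $(-\infty,a]$. We must show that the concave function $\psi=L^+q+\pi_p$ is nonpositive there. Put $f=G^+-q$. Then $\psi=-L^+f$, and \eqref{sysP1} gives
\[
f(a)=f'(a)=f'(a^*)=0,\qquad f(a^*)=\kappa_0.
\]
Applied to impulses ending at $a^*$, inequality \eqref{one} gives $f\ge0$ on $[a,a^*]$, so $f''(a)\ge0$. Applied to impulses starting at $a$, it gives $f\le\kappa_0$ on $[a,y_h]$, so $f''(a^*)\le0$. Therefore
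\[
\psi(a)=-\tfrac12\sigma^2f''(a)\le0\le\beta\kappa_0-\tfrac12\sigma^2f''(a^*)=\psi(a^*).
\]
Since $a<a^*$, concavity gives $\psi\le0$ on $(-\infty,a]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pre}]
When the consumer never switches, the only steps are impulses from $(-\infty,y_h]$ into $(-\infty,y_h)$. The proof of Proposition~\ref{prop:main} applies with this smaller set of steps. Indeed, the last paragraph of Step 3 is not needed, and the other deviations never let the consumer switch. By \eqref{sysP1} and \eqref{sysPre}, the function $v^+$ is a candidate, and it is $C^1$. By continuity, (V2) is the stated inequality. It implies (V1) by the preceding proof, which used only impulses within $[a,y_h]$. The last assertion follows from Proposition~\ref{prop:main}(b).
\end{proof}

\end{document}
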